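# A sharp logarithmic penalty threshold for lossy MDL with actual codeword lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Madiman and Kontoyiannis showed that lossy MDL based on idealized codelengths eventually stops overfitting under any sublinear penalty that grows faster than $\log\log n$. This paper shows that their result fails for the lengths actually produced by the underlying random codes, and determines the penalty that these lengths require.

We consider a memoryless finite-alphabet source at a distortion level $0<D<D_{\max}$, whose optimal reproduction distribution is unique and has full support. A smooth lower-dimensional model containing that distribution, discretized at precision $n^{-1/2}$, competes against the full simplex. Each distribution has an i.i.d. codebook, and the data are described by the index of their first match. There is an explicit $\kappa\in(0,1)$ such that a penalty $c\log n$ with $c<\kappa$ overfits infinitely often with probability one, *however the codebooks for different distributions and block lengths are coupled*. Under a Poisson coupling, every $c>\kappa$ overfits only finitely often.

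For a one-point model, $\kappa$ is the local convergence rate of natural type selection. For Bernoulli sources with Hamming distortion it equals $4D(1-D)$, so the penalty $\frac12\log n$ fails under every coupling when $(2-\sqrt2)/4<D<D_{\max}$.

## 1 Introduction

### 1.1 The Model Selection Problem and Its Formulation

A lossy code at distortion level $D$ replaces a string $x\in A^n$ by a word from the ball
$$B(x)=\Big\{y\in\hat A^n:\ \sum_{i=1}^n\rho(x_i,y_i)\le nD\Big\}.$$
Every distribution $Q$ on $\hat A$ yields such a code. One draws words independently from $Q^n$ and transmits the index $W_n(Q)$ of the first word that falls in the ball. The resulting length is $-\log Q^n(B(X_1^n))+O(\log n)$, eventually w.p.1 [5, 11].

Madiman and Kontoyiannis [15] built a lossy version of the Minimum Description Length (MDL) principle [16] on the *idealized* length $-\log Q^n(B(X_1^n))$. Write $\Theta$ for the simplex of distributions on $\hat A$, and $Q^*$ for the optimal reproduction distribution.

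**Fact 1. [Idealized Lossy MDL; 15, Theorem 6]** *Suppose $A=\hat A$ is finite and Assumption $(\star)$ of Section 2.1 holds. Let $L_1\subset\dots\subset L_s=\Theta$, and put $k(Q)=\min\{i:Q\in L_i\}$ and $s^*=k(Q^*)$. If $\log\log n=o(\pi_n)$ and $\pi_n=o(n)$, then the minimizer of*
$$-\log Q^n(B(X_1^n))+k(Q)\pi_n \tag{1}$$
*lies in $L_{s^*}$ eventually w.p.1.*

Three notions of length are distinguished in [15]: the actual codeword length, the idealized length, and an approximation to the latter by a rate function. The model selection theorems there cover the last two. The MDL principle, however, is about choosing the shortest description, and the $O(\log n)$ gap between actual and idealized lengths exceeds many of the penalties that Fact 1 permits. We ask how much of Fact 1 survives when the codes are compared by their actual lengths.

### 1.2 A New Degree of Freedom: Coupling the Codebooks

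Actual lengths depend on the joint law of the codebooks, which (1) does not see. With independent codebooks, a needlessly complex code sometimes wins by luck. A designer can try to cancel this luck by sharing randomness between distributions. Randomness can also be shared between block lengths, in the hope that the remaining errors come in a few clusters.

We find the exact limit of these strategies for smooth models in the setting of Fact 1. The obstruction comes from distributions at distance of order $\sqrt{(\log n)/n}$ from $Q^*$. Their codebooks contain words whose types are too scarce in the codebooks of the simpler model to be shared with them. Occasionally one such word matches the data early. The main work is to show that no coupling can mask these matches or make them cluster in time.

The closest earlier results are those of [15] and the companion paper [14]. Consistency of penalized estimators for general sources is studied in [10], again through an idealized criterion. The $\log\log n$ scale in order selection goes back to Hannan and Quinn [9]. We know of no earlier penalty threshold for actual lossy codelengths.

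The coupling that attains our bound is not new. It is the Poisson functional representation of Li and El Gamal [13], in the ordered-list form of Li and Anantharam [12]. Optimality of shared-randomness couplings for a single draw is studied in [2]. Our two decorrelation estimates adapt the concentration and variance arguments used for soft covering (see [4]). The constant $\kappa$ is related to the natural type selection of Zamir and Rose [18].

### 1.3 Outline

Section 2 states the results. Section 3 develops local estimates for distortion balls, and Section 4 evaluates the threshold in two examples. Section 5 proves the lower bound and Section 6 shows that it is attained. Independent codebooks are treated in Appendix A.

## 2 Principles and Main Results

### 2.1 Conventions and Notation

The alphabets $A$ and $\hat A$ are finite, $m=|\hat A|$, and $\min_b\rho(a,b)=0$ for each $a$. Logarithms are natural and lengths are in nats. The type of a string $z$ is $\hat P_z$. Put
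$$\Lambda(P,Q,\lambda)=\sum_aP(a)\log\sum_bQ(b)e^{\lambda\rho(a,b)},\qquad R(P,Q,D)=\sup_{\lambda\le0}\,[\lambda D-\Lambda(P,Q,\lambda)].$$
The function $R(P,Q,D)$ is convex in $Q$, and its minimum over $Q$ is the rate-distortion function $R(P,D)$. Let $D_{\max}=\min_bE_P\,\rho(X,b)$. We work with the admissible sources of [15].

> $(\star)$ The source $\{X_n\}$ is i.i.d. with a law $P$ of full support, and $0<D<D_{\max}$. The minimizer $Q^*$ of $R(P,\cdot,D)$ is unique and has full support.

Under $(\star)$ we have $R(P,D)>0$, and the supremum defining $R(P,Q^*,D)$ is attained at a unique $\lambda^*<0$. Let $(X,Y)$ have the optimal joint law
$$\mu(a,b)=\frac{P(a)Q^*(b)e^{\lambda^*\rho(a,b)}}{Z(a)},\qquad Z(a)=\sum_bQ^*(b)e^{\lambda^*\rho(a,b)} .$$

Let $H$ be the space of functions on $\hat A$ with $Q^*$-mean zero. Give it the inner product $\langle g,h\rangle=E_{Q^*}[gh]$ and the norm $|\cdot|$. Define a symmetric operator $M$ on $H$ by
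$$\langle h,Mh\rangle=\min_{f:A\to\mathbb R,\ t\in\mathbb R}E\big[(h(Y)-f(X)-t\rho(X,Y))^2\big]. \tag{2}$$
Its eigenvalues lie in $(0,1)$ by Lemma 1 below. For a subspace $T\ne H$, write $\Pi$ for the orthogonal projection on $T$, put $w^\perp=w-\Pi w$, and set
$$\kappa(T)=\max_{w\neq0}\frac{|w^\perp|^2}{\langle w,M^{-1}w\rangle-|\Pi w|^2}. \tag{3}$$
In particular, $\kappa_0=\kappa(\{0\})$ is the largest eigenvalue of $M$.

### 2.2 Code selection by actual length

We compare a model $L$ with the full simplex. As usual in two-part coding, the parameter of $L$ is described to precision $n^{-1/2}$.

> $(\star\star)$ The set $L\subset\Theta$ contains $Q^*$. Near $Q^*$ it is a $C^1$ submanifold with tangent space $\{Q^*h:h\in T\}$, where $T\ne H$. The sets $L^{(n)}\subset L$ and $L^{(n)}\subset\Theta^{(n)}\subset\Theta$ are $Cn^{-1/2}$-dense in $L$ and $\Theta$ respectively, and $L^{(n)}$ is $C^{-1}n^{-1/2}$-separated, for some constant $C$.

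The choice $L^{(n)}=L=\{Q^*\}$, $\Theta^{(n)}=\Theta$ is allowed.

**Definition 1.** *An ensemble is a family of random words $\{Y_{n,Q}(j):n\ge1,\ Q\in\Theta^{(n)},\ j\ge1\}$, independent of the source, such that each codebook $(Y_{n,Q}(j))_{j\ge1}$ is i.i.d. with law $Q^n$. The dependence between codebooks is arbitrary.*

Let $W_n(Q)=\min\{j:Y_{n,Q}(j)\in B(X_1^n)\}$. The index is sent with an integer code of length
$$\ell(j)=\log j+\gamma\log(1+\log j)+O(1),$$
where $\gamma\ge 0$ is fixed and $\ell(\infty)=\infty$. Elias's code [8] has $\gamma=2$. For $j\ge j'$ we have
$$\log\frac j{j'}-O(1)\le\ell(j)-\ell(j')\le\Big(1+\frac{\gamma}{1+\log j'}\Big)\log\frac j{j'}+O(1). \tag{4}$$

**Definition 2.** *The saving achieved by the larger model is*
$$G_n=\min_{Q\in L^{(n)}}\ell(W_n(Q))-\min_{Q\in\Theta^{(n)}}\ell(W_n(Q)).$$

If the larger model is charged an additional $\pi_n$ nats, MDL overfits when $G_n>\pi_n$. We write
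$$V_N(c)=\#\{n\le N:G_n>c\log n\}.$$

**Definition 3.** *For each $n$, take independent rate-one Poisson processes $\mathcal N_y$ on $(0,\infty)$, one for each $y\in\hat A^n$. Given $Q$, assign to each point $t$ of $\mathcal N_y$ the label $y$ and the time $t/Q^n(y)$, discarding it if $Q^n(y)=0$. The Poisson ensemble lists the labels in order of increasing time, breaking ties lexicographically.*

For fixed $Q$ the list comes from independent Poisson processes of rates $Q^n(y)$, so it is i.i.d. with law $Q^n$.

### 2.3 Main Results

**Theorem 1. [Lower Bound for Every Ensemble]** *Suppose $(\star)$ and $(\star\star)$ hold, and let $\kappa=\kappa(T)$. For every ensemble and every $c\in(0,\kappa)$,*
$$\liminf_{N\to\infty}\frac{\log V_N(c)}{\log N}\ge1-\frac c\kappa\qquad\text{w.p.1.}$$
*In particular, $\limsup_n G_n/\log n\ge\kappa$ w.p.1.*

**Theorem 2. [Optimality of the Poisson Ensemble]** *Suppose $(\star)$ and $(\star\star)$ hold, and let $\kappa=\kappa(T)$. For the Poisson ensemble, w.p.1,*
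$$\limsup_{n\to\infty}\frac{G_n}{\log n}=\kappa,\qquad\text{and}\qquad\lim_{N\to\infty}\frac{\log V_N(c)}{\log N}=1-\frac c\kappa\quad\text{for }0<c<\kappa .$$

The Poisson ensemble therefore minimizes both the critical penalty and the exponent of the number of errors below it. Its construction uses neither the source nor the model.

**Corollary 1. [Lossy MDL with Actual Lengths]** *Suppose $(\star)$ holds. Give every $Q\in\Theta$ a codebook, and replace (1) by $\ell(W_n(Q))+k(Q)\pi_n$, where $\pi_n\ge0$.*

1. *If $\liminf\pi_n/\log n>\kappa_0$, then for the Poisson ensemble and any finite nested sequence of models, all minimizers lie in $L_{s^*}$ eventually w.p.1.*
2. *If $\limsup\pi_n/\log n<\kappa_0$, then for every ensemble and the models $L_1=\{Q^*\}$, $L_2=\Theta$, the minimizers lie outside $L_1$ i.o. w.p.1.*

*Proof.* Take $L=\{Q^*\}$ and $\Theta^{(n)}=\Theta$. A minimizer outside $L_{s^*}$ forces $G_n\ge\pi_n$, so Theorem 2 gives the first part. In the second part, $G_n>\pi_n$ prevents $Q^*$ from being a minimizer, and Theorem 1 applies. □

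For comparison we record the opposite extreme.

**Proposition 1. [Independent Codebooks]** *Suppose $(\star)$ and $(\star\star)$ hold, and that $\Theta^{(n)}$ is also $C^{-1}n^{-1/2}$-separated. For every ensemble, $\limsup_nG_n/\log n\le1$ w.p.1. Equality holds if all the codebooks are independent.*

**Remark 1.** Since $\kappa_0<1$, the canonical penalty $\pi_n=\log n$ of [15] always suffices for the Poisson ensemble. Section 4 shows that no smaller multiple of $\log n$ suffices for all sources and distortion levels. Penalties such as $(\log\log n)^2$, which Fact 1 allows, fail for every source satisfying $(\star)$.

**Remark 2.** Theorem 1 needs some limit on the size of $L^{(n)}$. With infinitely many independent codebooks near $Q^*$, one of them matches at its first entry, and the comparison is vacuous.

## 3 Second-order properties of distortion balls

Assumption $(\star)$ is in force from now on. Write
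$$J(h)=|h|^2-\langle h,Mh\rangle,\qquad I(w)=\tfrac12\langle w,M^{-1}w\rangle .$$

### 3.1 The operator $M$

**Lemma 1.**

1. *$Y$ has law $Q^*$. For $h\in H$ small and $P'$ near $P$,*
$$R(P',Q^*(1+h),D)-R(P',Q^*,D)=\tfrac12J(h)+O\big(\|P'-P\|\,|h|+|h|^3\big). \tag{5}$$
2. *The eigenvalues of $M$ lie in $(0,1)$, and $0<\kappa(T)\le\kappa_0<1$ for every $T\ne H$.*
3. *There is $\beta\in(0,1)$ such that*
$$\max_{b\ne b'}\sum_a\sqrt{\mu(a|b)\mu(a|b')}\le\beta,\qquad\sum_{a,a'}P(a)P(a')\sum_b\sqrt{\mu(b|a)\mu(b|a')}\le\beta .$$

*Proof.* Abbreviate $\rho=\rho(X,Y)$, and put
$$\bar h=E[h(Y)|X],\qquad v=E\operatorname{Var}(\rho|X),\qquad \sigma(h)=E\operatorname{Cov}(h(Y),\rho|X).$$
We have $E\rho=D$ by the choice of $\lambda^*$. Also $v>0$, since otherwise $\rho\equiv0$ and $D_{\max}=0$. By the implicit function theorem, the maximizing $\lambda$ and the function $R(P',Q,D)$ are smooth near $(P,Q^*)$.

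For $Q=Q^*(1+h)$ and $\lambda=\lambda^*+t$,
$$\begin{aligned}\lambda D-\Lambda(P,Q,\lambda)-R(P,D)&=tD-E\log E[(1+h(Y))e^{t\rho}|X]\\&=-Eh(Y)+\tfrac12E\bar h^2-t\sigma(h)-\tfrac12vt^2+O(|h|^3+|t|^3).\end{aligned}$$
Since $Q^*$ is an interior minimizer, $Eh(Y)=0$ for all $h\in H$. Thus $Y\sim Q^*$. The maximizing $t$ is $-\sigma(h)/v+O(|h|^2)$, and the quadratic term becomes $\frac12[E\bar h^2+\sigma(h)^2/v]$. The minimum in (2) equals $E\operatorname{Var}(h(Y)|X)-\sigma(h)^2/v$. Hence
$$J(h)=E\bar h^2+\sigma(h)^2/v,$$
and (5) follows by smoothness.

Suppose $J(h)=0$. Then $\bar h=0$ and $E[h(Y)\rho]=0$. Replacing $Q^*$ by $Q^*(1+\epsilon h)$ therefore changes neither $\Lambda$ nor $\partial_\lambda\Lambda$ at $\lambda^*$. The new distribution is also optimal, so $h=0$.

Next, $X$ and $Y$ are dependent, because $E\rho=D<D_{\max}\le E_{P\times Q^*}\rho$. If $\langle h,Mh\rangle=0$, then $h(b)=f(a)+t\rho(a,b)$ for all $a,b$. A nonzero $t$ would make $\mu$ a product measure. So $h$ is constant, and hence zero.

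The eigenvalues of $M$ are thus in $(0,1)$. The denominator in (3) is at least $|w|^2/\kappa_0-|\Pi w|^2$, which is positive and at least $|w^\perp|^2/\kappa_0$. This proves part 2.

Finally, $\mu(a|b)=P(a)e^{\lambda^*\rho(a,b)}/Z(a)$. If two of these conditional laws coincided, two reproduction letters would have identical distortions, and $Q^*$ would not be unique. So the first quantity in part 3 is below one. The second is below one because $X$ and $Y$ are dependent. □

**Remark 3.** Natural type selection [18] maps $Q$ to the limiting type of the first matching codeword. This is the fixed-distortion form of Blahut's iteration [3]: the image of $Q$ is the second marginal of the tilted joint law with the maximizing $\lambda$. To first order, passing from $Q^*$ to $Q^*(1+h)$ reweights the law of $Y$ given $X$ by $1+h(Y)-\rho\,\sigma(h)/v$. The mean of $g(Y)$ therefore changes by
$$E\operatorname{Cov}(g(Y),h(Y)|X)-\sigma(g)\sigma(h)/v=\langle g,Mh\rangle .$$
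So $M$ is the Jacobian of the iteration and $\kappa_0$ is its local convergence rate. The operator is analogous to the fraction of missing information in the EM algorithm [7]. Its fixed-slope counterpart is analyzed in [1].

### 3.2 Local approximations

Put $\delta_n=\sqrt{(\log n)/n}$, and introduce the coordinates
$$u_n(Q)=\frac{Q/Q^*-1}{\delta_n}\in H,\qquad w_n(y)=u_n(\hat P_y).$$
Taylor's theorem gives, uniformly for bounded $u=u_n(Q)$ and $w=w_n(y)$,
$$Q^n(y)=(Q^*)^n(y)\,n^{(|w|^2-|w-u|^2)/2+o(1)}. \tag{6}$$

Call $x\in A^n$ *typical* if $\|\hat P_x-P\|\le n^{-1/2}(\log n)^{1/4}$. By the law of the iterated logarithm, $X_1^n$ is typical eventually w.p.1. Define
$$q=q(x)=(Q^*)^n(B(x)),\qquad\xi=\xi(x)=e^{-n\lambda^*D}\prod_{i=1}^nZ(x_i).$$
Both depend only on the type of $x$. Since $\lambda^*<0$, every $y\in B(x)$ satisfies
$$P^n(x)\le\xi(x)\,\mu^n(x|y),\qquad(Q^*)^n(y)\le\xi(x)\,\mu^n(y|x). \tag{7}$$

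**Lemma 2.** *The following hold for large $n$, uniformly over typical $x$.*

1. *$\xi/n\le q\le e^{-nR(P,D)/2}$.*
2. *$Q^n(B(x))=q\,n^{-J(u)/2+o(1)}$, uniformly for bounded $u=u_n(Q)$.*
3. *For each $r$ there is $K$ such that $Q^n(B(x))\le q\,n^{-r}$ whenever $|u_n(Q)|>K$.*
4. *For every fixed closed ball $\mathcal B\subset H$ of positive radius,*
$$(Q^*)^n\{y\in B(x):w_n(y)\in\mathcal B\}=q\,n^{-\min_{\mathcal B}I+o(1)} .$$

*Proof.* We begin with the usual tilting estimate (compare [17] and [15, Theorem 2]). Let $Q$ be near $Q^*$, and let $\lambda$ be the maximizer for $(\hat P_x,Q)$. Tilt the law of each $Y_i$ from $Q$ by the factor $e^{\lambda\rho(x_i,\cdot)}$. Then
$$Q^n(B(x))=e^{-nR(\hat P_x,Q,D)}\,\tilde E\big[e^{-\lambda\Sigma}1\{\Sigma\le0\}\big],\qquad\Sigma=\sum_i\rho(x_i,Y_i)-nD .$$
Under the tilted law, $\Sigma$ is a centered sum of bounded independent variables with variance of order $n$. By the Berry–Esseen theorem, each unit interval has probability $O(n^{-1/2})$, and $[-C,0]$ has probability at least $n^{-1/2}$ for a large constant $C$. Hence
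$$\log Q^n(B(x))=-nR(\hat P_x,Q,D)-\tfrac12\log n+O(1). \tag{8}$$
Because $\lambda^*$ is stationary at $P$, we have $nR(\hat P_x,Q^*,D)=-\log\xi+O(n\|\hat P_x-P\|^2)$. So $q=\xi n^{-1/2+o(1)}$, and part 1 follows. Part 2 follows from (5) and (8), since $\|\hat P_x-P\|=o(\delta_n)$.

On the sphere $|u_n(Q)|=K$, (5) gives
$$n\,[R(\hat P_x,Q,D)-R(\hat P_x,Q^*,D)]\ge\big(\tfrac12(1-\kappa_0)K^2-o(1)\big)\log n .$$
By convexity the same bound holds outside the sphere. Part 3 follows from Chernoff's bound $Q^n(B(x))\le e^{-nR(\hat P_x,Q,D)}$ and from (8) at $Q^*$.

For part 4, fix $u\in H$ and let $Q\propto Q^*e^{\delta_nu}$. Then $u_n(Q)\to u$, and
$$Q^n(y)/(Q^*)^n(y)=n^{\langle u,w_n(y)\rangle-|u|^2/2+o(1)},$$
with an error term that does not depend on $y$. By part 2,
$$\frac1q\sum_{y\in B(x)}(Q^*)^n(y)\,n^{\langle u,w_n(y)\rangle}=n^{\langle u,Mu\rangle/2+o(1)} .$$
The Gärtner–Ellis theorem [6, Section 2.3] states that a finite, everywhere differentiable limiting cumulant generating function implies a large deviation principle with its convex dual as rate function. Here the speed is $\log n$ and the dual is $I$. This applies along every sequence of typical strings, which gives the uniformity. □

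### 3.3 Implications

Parts 2 and 3 of Lemma 2 give
$$\sup_{Q\in\Theta}Q^n(B(x))\le q\,n^{o(1)}. \tag{9}$$

Given $K$, call $Q$ *near* if $|u_n(Q)|\le K$ and *far* otherwise. Under $(\star\star)$ the following hold for large $n$.

* The set $L^{(n)}$ has at most $n^m$ points, of which $n^{o(1)}$ are near.
* For near $Q\in L^{(n)}$, the vector $u_n(Q)$ is within $o(1)$ of $T$.
* The sets $u_n(L^{(n)})$ and $u_n(\Theta^{(n)})$ approximate every point of $T$ and $H$ respectively to within $o(1)$, uniformly on bounded sets.

In particular, some $Q\in L^{(n)}$ has $u_n(Q)=o(1)$. Its waiting time is geometric, so for each $\epsilon>0$ and typical $x$,
$$\Pr\Big\{\min_{Q\in L^{(n)}}W_n(Q)>n^\epsilon/q\ \Big|\ X_1^n=x\Big\}\le\exp(-n^{\epsilon-o(1)}). \tag{10}$$

## 4 Two Examples

### 4.1 Bernoulli case

Let $P$ be Bernoulli$(p)$, with Hamming distortion and $0<D<\min(p,1-p)$. Write the letters as $\pm1$. Under $\mu$ we have $X=YS$, where $S$ is independent of $Y$ and $ES=1-2D$. The distortion is $(1-S)/2$.

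The space $H$ is spanned by $\tilde Y=Y-EY$. In (2) we project $\tilde Y$ on the span of $1,S,X$, which is also the span of $1,S,\tilde YS$. Both $\tilde Y$ and $\tilde YS$ are orthogonal to $1$ and $S$, and their correlation is $1-2D$. Therefore
$$\kappa_0=1-(1-2D)^2=4D(1-D),$$
whatever the value of $p$.

Consider the comparison of $\{Q^*\}$ with all Bernoulli codes, as in [15, Section 4.2], with the usual charge of $\frac12\log n$ for one parameter.

* If $D<(2-\sqrt2)/4\approx0.146$, the Poisson ensemble overfits only finitely often.
* If $D>(2-\sqrt2)/4$, every ensemble overfits infinitely often.

At $D=1/4$, for instance, there are at least $N^{1/3-o(1)}$ errors up to time $N$. For $p=1/2$, the threshold $\kappa_0$ takes every value in $(0,1)$ as $D$ varies.

### 4.2 Uniform sources

Let $P$ be uniform on $m$ letters, with Hamming distortion and $0<D<1-1/m$. Symmetry gives $\sigma(h)=0$ and $\bar h=(1-\frac{mD}{m-1})h(X)$. So $M$ is a multiple of the identity, and for every $T\ne H$,
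$$\kappa(T)=1-\Big(1-\frac{mD}{m-1}\Big)^2 .$$

## 5 The lower bound for arbitrary ensembles

The proof of Theorem 1 has three parts.

1. We show that no coupling can make words of separated types match the same data much more often than chance predicts.
2. We exhibit early matches in the larger model, and show that the smaller model rarely masks them.
3. We show that these matches decorrelate across block lengths.

### 5.1 Two codebooks

**Lemma 3.** *Let $F,F'\subset\hat A^n$ be at Hamming distance at least $\sqrt n$ from each other. Let $(Y(j))$ and $(Y'(j))$ be i.i.d. codebooks with laws $Q^n$ and $(Q')^n$, arbitrarily coupled and jointly independent of the source. Put*
$$\nu=\#\{j\le j_1:Y(j)\in B(X_1^n)\cap F\},\qquad\nu'=\#\{j\le j_0:Y'(j)\in B(X_1^n)\cap F'\}.$$
*If $S\subset A^n$ is a type class, $x\in S$, and $1_S$ is the indicator of $\{X_1^n\in S\}$, then*
$$E[\nu\nu'1_S]\le2j_0\,(Q')^n(B(x))\,E[\nu1_S]+j_1\,\xi(x)\,\beta^{\sqrt n}\,n\log(2m).$$

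*Proof.* Let $\phi(y,y')=P^n\{z\in S:y,y'\in B(z)\}$. For $y\in F$ and $y'\in F'$, (7) and Lemma 1 give
$$\phi(y,y')\le\xi(x)\sum_z\sqrt{\mu^n(z|y)\mu^n(z|y')}\le\xi(x)\beta^{\sqrt n}=:\zeta .$$
For each fixed $y\in F$, the sum
$$\Phi(y)=\sum_{j\le j_0}\phi(y,Y'(j))\,1\{Y'(j)\in F'\}$$
has independent terms in $[0,\zeta]$. Its mean is at most $\bar\Phi(y):=j_0(Q')^n(B(x))\,\phi(y,y)$.

Since $e^t\le1+2t$ on $[0,1]$, we have $E\exp\{(\Phi(y)-2\bar\Phi(y))/\zeta\}\le1$. Put $\Delta=\max_{y\in F}(\Phi(y)-2\bar\Phi(y))_+$. Then $Ee^{\Delta/\zeta}\le1+m^n$, and Jensen's inequality gives $E\Delta\le\zeta n\log(2m)$.

The bound $\Phi\le2\bar\Phi+\Delta$ holds at all words of $F$ simultaneously. We may therefore evaluate it at the words $Y(j)$, however they depend on the other codebook. Integrating out the source first,
$$E[\nu\nu'1_S]=E\sum_{j\le j_1}\Phi(Y(j))1\{Y(j)\in F\}\le2E\sum_{j\le j_1}\bar\Phi(Y(j))1\{Y(j)\in F\}+j_1E\Delta .$$
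This is the claim, because $E\sum_{j\le j_1}\phi(Y(j),Y(j))1\{Y(j)\in F\}=E[\nu1_S]$. □

### 5.2 Early matches that are not masked

Fix $c\in(0,\kappa)$. Take $\epsilon>0$ so small that $c'=c+3\epsilon$ and $\alpha=c'/\kappa$ satisfy $\alpha+\epsilon<1$. Choose a maximizer $w_0$ in (3), scaled so that
$$\tfrac12|w_0^\perp|^2=c',\qquad\text{and hence}\qquad I(w_0)-\tfrac12|\Pi w_0|^2=\alpha. \tag{11}$$
Choose $Q_n\in\Theta^{(n)}$ with $u_n(Q_n)\to w_0$. Define near and far using the constant $K$ of Lemma 2(3) for $r=m+2$.

For a small $\eta>0$, let
$$F=\{y:|w_n(y)-w_0|\le\eta\},\qquad F'=\{y:|w_n(y)-w_0|>2\eta\}.$$
Changing one letter changes $w_n(y)$ by $O(1/\sqrt{n\log n})$. So $F$ and $F'$ are at Hamming distance at least $\sqrt n$ for large $n$.

For typical $x=X_1^n$, put
$$j_1=\lfloor n^{-c'}/q\rfloor,\qquad j_0=\lfloor n^{-2\epsilon}/q\rfloor,\qquad\nu=\#\{j\le j_1:Y_{n,Q_n}(j)\in B(x)\cap F\}.$$
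Given $x$, the count $\nu$ is binomial, and its mean $p=p(x)$ depends only on the type of $x$. By (6), Lemma 2(4) and (11),
$$p=n^{-c'+|w_0|^2/2-I(w_0)+O(\eta)+o(1)}=n^{-\alpha+O(\eta)+o(1)} .$$

Now let $Q\in L^{(n)}$ be near and let $y\notin F'$. Since $u_n(Q)$ is within $o(1)$ of $T$, (6) gives
$$Q^n(y)\le(Q^*)^n(y)\,n^{|\Pi w_n(y)|^2/2+o(1)} .$$
Lemma 2(4) and (11) then yield $Q^n(B(x)\setminus F')\le q\,n^{-\alpha+O(\eta)+o(1)}$. We fix $\eta$ so small that, for large $n$ and all near $Q\in L^{(n)}$,
$$n^{-\alpha-\epsilon/2}\le p\le n^{-\alpha+\epsilon/2},\qquad Q^n(B(x)\setminus F')\le q\,n^{-\alpha+\epsilon/4}. \tag{12}$$

Let $\mathcal E_n$ be the event that $X_1^n$ is typical, that $\nu=1$, and that $W_n(Q)>j_0$ for all $Q\in L^{(n)}$. On this event, (4) gives $G_n\ge(c+\epsilon)\log n-O(1)$. So $G_n>c\log n$ on $\mathcal E_n$ once $n$ is large.

Define
$$U_n=\nu/p,\qquad U_n'=1_{\mathcal E_n}/p$$
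when $X_1^n$ is typical, and $U_n=U_n'=1$ otherwise. Then $E[U_n|X_1^n]=1$ and $U_n'\le U_n$.

**Lemma 4.** *$E[U_n-U_n']\le4n^{-\epsilon}$ for large $n$.*

*Proof.* Consider the matches among the first $j_0$ entries of the codebooks in $L^{(n)}$. For near $Q$, let $\nu_Q'$ count the matches in the codebook of $Q$ that lie in $F'$. Let $\nu''$ count all the remaining matches, including those in far codebooks. For typical data,
$$\nu-1_{\mathcal E_n}\le\nu(\nu-1)+\nu''+\nu\sum_{Q\text{ near}}\nu_Q' .$$
We divide by $p$ and bound the three expectations.

The first is at most $\max_x p(x)\le n^{-\epsilon}$, by (12) and $\alpha>3\epsilon$.

For the second, (12) and the choice of $K$ give
$$E[\nu''|x]/p\le n^{-2\epsilon+3\epsilon/4+o(1)}+n^{-1}\le2n^{-\epsilon}.$$

For the third, apply Lemma 3 to each near $Q$ and each typical type class $S$. By (9), $j_0Q^n(B(x))\le n^{-2\epsilon+o(1)}$. By Lemma 2(1), $j_1\xi\le n$. Also $E[\nu1_S]/p=P^n(S)$ and $1/p\le n$. There are polynomially many type classes and $n^{o(1)}$ near codebooks, so the total is at most
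$$n^{-2\epsilon+o(1)}+n^{O(1)}\beta^{\sqrt n}\le n^{-\epsilon}.\qquad\square$$

### 5.3 Different block lengths

**Lemma 5.** *There is a constant $C$ such that, for all large $k<n$,*
$$\operatorname{Var}U_n\le n^{\alpha+\epsilon/2},\qquad|\operatorname{Cov}(U_k,U_n)|\le n^C\beta^{(n-k)/2}.$$

*Proof.* The first bound holds because the conditional variance of $U_n$ is at most $1/p$.

Let $\mathcal F$ be generated by $X_1^k$ and all the codebooks, and put $\psi=E[U_n-1|\mathcal F]$. Since $U_k$ is $\mathcal F$-measurable, $\operatorname{Cov}(U_k,U_n)=E[(U_k-1)\psi]$. By Cauchy–Schwarz, it suffices to show that $E\psi^2\le n^{O(1)}\beta^{n-k}$.

Let $\tilde X_1^n$ agree with $X_1^n$ in its first $k$ letters, and be an independent copy in the others. Then
$$E\psi^2=E[(U_n(X_1^n)-1)(U_n(\tilde X_1^n)-1)],$$
where both factors use the codebook of $Q_n$. This expression involves only one codebook, so the coupling has disappeared.

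Condition on the two strings $x$ and $\tilde x$. If either is atypical, the product vanishes. Otherwise, independence of the codewords bounds its conditional mean by
$$\frac{\min\{j_1(x),j_1(\tilde x)\}\;Q_n^n(B(x)\cap B(\tilde x)\cap F)}{p(x)p(\tilde x)} .$$
The minimum is at most $n/\sqrt{\xi(x)\xi(\tilde x)}$, and the denominator is at least $n^{-2}$. On $F$ we have $Q_n^n\le n^{O(1)}(Q^*)^n$ by (6). Finally, (7) gives
$$(Q^*)^n(B(x)\cap B(\tilde x))\le\sqrt{\xi(x)\xi(\tilde x)}\,\prod_{i=1}^n\sum_b\sqrt{\mu(b|x_i)\mu(b|\tilde x_i)} .$$
The first $k$ factors of the product equal one. The other $n-k$ are independent, with mean at most $\beta$ by Lemma 1. This proves the bound on $E\psi^2$. □

*Proof of Theorem 1.* Consider sums over $N<n\le2N$. Use the first bound of Lemma 5 for pairs at distance at most $(\log N)^2$, and the second for all other pairs. This gives
$$\operatorname{Var}\sum U_n=O\big(N^{1+\alpha+\epsilon/2}(\log N)^2\big).$$
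Since $E\sum U_n=N$, Chebyshev's inequality, Markov's inequality and Lemma 4 give
$$\Pr\Big\{\sum U_n'<\frac N2\Big\}\le\Pr\Big\{\sum U_n<\frac{3N}4\Big\}+\Pr\Big\{\sum(U_n-U_n')>\frac N4\Big\}=O\big(N^{\alpha+\epsilon-1}+N^{-\epsilon}\big).$$
This is summable over powers of two. So w.p.1, for all large such $N$, we have $\sum U_n'\ge N/2$, and every $X_1^n$ in the range is typical.

By (12), at least $\frac N2(2N)^{-\alpha-\epsilon/2}$ of the events $\mathcal E_n$ then occur in the range. Since $V_N(c)$ is nondecreasing in $N$,
$$\liminf_{N\to\infty}\frac{\log V_N(c)}{\log N}\ge1-\alpha-\frac\epsilon2\qquad\text{w.p.1.}$$
Letting $\epsilon\downarrow0$ along a sequence completes the proof. □

## 6 Behavior of the Poisson ensemble

Condition on a typical $X_1^n=x$. Let $e_y$ be the first point of $\mathcal N_y$. The first match in the codebook of $Q$ occurs at time
$$\tau(Q)=\min_{y\in B(x)}e_y/Q^n(y).$$
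Put
$$\tau_L=\min_{Q\in L^{(n)}}\tau(Q),\qquad\tau_*=\min_{Q\in\Theta}\tau(Q)=\min_{y\in B(x)}e_y/\hat P_y^n(y).$$
The last equality holds because $Q^n(y)$ is maximized at $Q=\hat P_y$.

### 6.1 Indices and times

**Lemma 6.** *Outside an event of exponentially small conditional probability, uniformly over typical $x$,*
$$G_n\le(1+O(1/n))\log(\tau_L/\tau_*)+O(1).$$

*Proof.* For a nonnegative vector $Q$ on $\hat A$, let
$$C_Q(t)=\sum_y\mathcal N_y\big((0,tQ^n(y)]\big).$$
This is nondecreasing in $t$ and in $Q$, and it is Poisson with mean $t(\sum_bQ(b))^n$.

Round the entries of each $Q\in\Theta$ down, and also up, to multiples of $1/(mn)$. This produces at most $(mn+1)^m$ vectors, each with $(\sum_bQ(b))^n\in[1/4,e]$ for $n\ge 2$. A Poisson variable of mean $\theta$ lies in $[\theta/2,2\theta]$ except with probability at most $2e^{-\theta/8}$. Apply this to all the rounded vectors at the times $2^in$, $i\ge0$. By monotonicity, except with exponentially small probability,
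$$t/16\le C_Q(t)\le11t\qquad\text{for all }Q\in\Theta\text{ and }t\ge n. \tag{13}$$

Grouping words by type and using (9),
$$\Pr\{\tau_*\le t\}\le t\sum_{y\in B(x)}\hat P_y^n(y)\le t\,q\,n^{m+1}.$$
By Lemma 2(1), $\tau_*\ge e^{nR(P,D)/4}$ except with exponentially small probability.

Now $C_Q(\tau(Q)/2)\le W_n(Q)\le C_Q(\tau(Q))$ whenever $\tau(Q)$ is finite. So (13) gives $\log W_n(Q)=\log\tau(Q)+O(1)$ uniformly in such $Q$, and these quantities are at least of order $n$. The lemma follows from (4). □

### 6.2 The probability of overfitting

**Proposition 2.** *Suppose $(\star)$ and $(\star\star)$ hold. For the Poisson ensemble and each $c>0$, uniformly over typical $x$,*
$$\Pr\{G_n>c\log n\mid X_1^n=x\}\le n^{-c/\kappa+o(1)}.$$

*Proof.* Fix $\epsilon\in(0,c)$ and put $c'=c-\epsilon$. By Lemma 6, it suffices to bound the probability that $\tau_L/\tau_*\ge n^{c'}$. The time $\tau(Q)$ is exponential with rate $Q^n(B(x))$. As in (10), we may therefore assume $\tau_L\le n^\epsilon/q$.

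Let $y$ attain $\tau_*$. Since $\tau_L\le e_y/\max_{Q\in L^{(n)}}Q^n(y)$, the word $y$ belongs to
$$\mathcal Y=\Big\{y\in B(x):\ \hat P_y^n(y)\ge n^{c'}\max_{Q\in L^{(n)}}Q^n(y)\Big\}.$$
It also satisfies $e_y\le n^{\epsilon-c'}\hat P_y^n(y)/q$. The probability that such a word exists is at most
$$\frac{n^{\epsilon-c'}}q\sum_{y\in\mathcal Y}\hat P_y^n(y). \tag{14}$$

Choose $K$ by Lemma 2(3) with $r=m+1+c/\kappa$. Grouping by type, the words with $|w_n(y)|>K$ contribute at most $q\,n^{-c/\kappa}$ to the sum.

For the other words, write $w=w_n(y)$. Apply (6) to $\hat P_y$, and to a point of $L^{(n)}$ whose coordinate is $\Pi w+o(1)$:
$$\hat P_y^n(y)=(Q^*)^n(y)\,n^{|w|^2/2+o(1)},\qquad\max_{Q\in L^{(n)}}Q^n(y)\ge(Q^*)^n(y)\,n^{|\Pi w|^2/2-o(1)} .$$
So $y\in\mathcal Y$ forces $\frac12|w^\perp|^2\ge c'-o(1)$. For such $w$, (3) gives
$$I(w)-\tfrac12|w|^2\ge\Big(\frac1\kappa-1\Big)\tfrac12|w^\perp|^2\ge\Big(\frac1\kappa-1\Big)c'-o(1).$$
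Cover this bounded set of values of $w$ by finitely many small balls, apply Lemma 2(4) to each, and let the radius tend to zero. These words contribute at most $q\,n^{-(1/\kappa-1)c'+o(1)}$.

Thus (14) is at most $n^{\epsilon-c'/\kappa+o(1)}$. Let $\epsilon\downarrow0$. □

*Proof of Theorem 2.* For $c>\kappa$ the bound in Proposition 2 is summable. The data are eventually typical, so the Borel–Cantelli lemma gives $\limsup G_n/\log n\le\kappa$ w.p.1.

For $c<\kappa$, the expected number of $n\le N$ with typical data and $G_n>c\log n$ is at most $N^{1-c/\kappa+o(1)}$. Markov's inequality and the Borel–Cantelli lemma along powers of two give $V_N(c)\le N^{1-c/\kappa+o(1)}$ w.p.1. Theorem 1 supplies both reverse inequalities. □

## 7 Conclusion

For admissible finite-alphabet sources, idealized and actual lossy codelengths require penalties of different orders. Any sublinear penalty above the $\log\log n$ scale suffices for the former. For the latter, with a smooth model on the usual grid, the threshold is $\kappa(T)\log n$ under the best coupling of the codebooks. It is $\log n$ for independent codebooks when both models are on grids.

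The lower bound concerns selection by the lengths of first-match codes with i.i.d. codebooks. It does not restrict an encoder that evaluates the lossy likelihood and applies Fact 1. We have not settled the boundary case $\pi_n\sim\kappa\log n$, and we have not treated continuous alphabets or optimal distributions on the boundary of the simplex.

## A Proof of Proposition 1

Condition on an eventually typical source sequence, and fix a small $\epsilon>0$. The grid $\Theta^{(n)}$ has at most $n^m$ points, of which $n^{o(1)}$ are near. Lemma 2 therefore gives
$$\sum_{Q\in\Theta^{(n)}}Q^n(B(x))\le q\,n^{o(1)}. \tag{15}$$
By a union bound, the probability that $\min_{\Theta^{(n)}}W_n(Q)\le n^{-1-\epsilon}/q$ is at most $n^{-1-\epsilon+o(1)}$, which is summable. Together with (10) and (4), this shows that $\limsup G_n/\log n\le1+2\epsilon$ w.p.1.

Now suppose the codebooks are independent. Choose $u\notin T$ with $J(u)<\epsilon$, and $Q_n\in\Theta^{(n)}$ with $u_n(Q_n)\to u$. For large $n$ we have $Q_n\notin L^{(n)}$. By Lemma 2(2), the event $W_n(Q_n)\le n^{-1+\epsilon}/q$ has probability at least $1/n$ for large $n$. By (15), the event $\min_{L^{(n)}}W_n(Q)>n^{-\epsilon}/q$ has probability tending to one.

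These events are independent of each other and across $n$. By the second Borel–Cantelli lemma, both occur together infinitely often. Then (4) gives $\limsup G_n/\log n\ge1-2\epsilon$ w.p.1. Let $\epsilon\downarrow0$. □
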